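# On the Times at Which the Maximum Principle Degenerates along Minimizers of Optimal Control Problems with State Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When a state constrained optimal control problem is restarted from a point of an optimal trajectory, the maximum principle may admit only degenerate multipliers. The usual remedy is a controllability assumption, such as an inward pointing condition.

We study real analytic problems without any such assumption. We suppose that the control set is compact and subanalytic, that the gradients of the active state constraints are positively linearly independent, and that the minimizer is piecewise analytic or, more generally, subanalytic. Outside a finite set of times, the minimizer is then locally an extremal with analytic, nowhere vanishing multipliers. Suppose also that the normal cones to the convexified velocity sets are polyhedral, as for control-affine systems with polytopic or ellipsoidal control sets. Then the restarted problem has nondegenerate multipliers for all but finitely many initial times, and for every initial time if the measures are only required to be locally finite. The proofs use a new constraint qualification of integral type. Examples show that every time can be degenerate if the data are merely $C^\infty$, or if polyhedrality is dropped.

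*Keywords:* optimal control; maximum principle; state constraints; degeneracy; subanalytic sets.
*MSC:* 49K15, 32B20

## 1. INTRODUCTION

Since the work of Dubovitskii and Milyutin [1], the multiplier of a state constraint in the maximum principle has been a measure. If the initial state lies on the boundary of the constraint set, a Dirac measure at the initial time satisfies the necessary conditions along every admissible trajectory. An example of Dubovitskii, discussed in [2], shows that there may be no other multiplier.

A large literature gives *constraint qualifications* that guarantee further multipliers. Most are first order inward pointing conditions, which ask for a velocity that moves the state away from the boundary; see [2]–[8], and [9] for recent work on mixed constraints. For constraints with a well defined higher order, there are higher order controllability and rank conditions [10], [11]. Lopes, Fontes and de Pinho [12] showed that, for convex velocity sets, the inward pointing inequality is needed only in integrated form.

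One motivation given in [12] is Model Predictive Control, where the problem is solved again from successive states along a trajectory. Each point of a boundary arc then becomes an initial state. This suggests a question of a different kind: *if no constraint qualification is assumed, at how many times along a minimizer can the maximum principle degenerate?*

We answer this question for piecewise analytic minimizers of analytic problems with compact subanalytic control sets and positively linearly independent active constraint gradients. The answer depends on the normal cones to the convexified velocity sets.

- If these cones are polyhedral, **only finitely many times are degenerate**. At the exceptional times a nondegenerate maximum principle still holds, with locally finite measures.
- For general cones every time may be degenerate. Nevertheless, outside a finite set of times the minimizer is locally an extremal with analytic, nowhere vanishing multipliers.

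The constraints need not have an order, and no controllability is assumed. Both statements fail for $C^\infty$ data: we give a constant minimizer that is not an extremal on any subinterval.

We know of no earlier result of this type. It complements [12], which treats one prescribed time and allows nonsmooth data. We do not claim normality, and we leave open the case of analytic problems whose optimal control is merely measurable.

Several ideas in the proofs come from elsewhere. One-parameter families of feasible initial arcs are used in [4] and [12]. Lemma 5.3 is a dynamic version of the facial reduction of Borwein and Wolkowicz [13], with Hölder error bounds in the spirit of Sturm [14]. Lemma 5.4 uses Farkas' lemma over an ordered skew field (see Bartl [15]). Its ordering of differential operators is a time-varying analogue of the ordering of rational functions in [16].

Section 2 defines degenerate times. Section 3 introduces an integral-type constraint qualification, which applies to measurable controls and nonconvex velocity sets. The main result is stated in Section 4 and proved in Section 5. The lemmas are proved in the appendix.

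## 2. NECESSARY CONDITIONS OF OPTIMALITY AND DEGENERATE TIMES

Consider the problem

$$
(P)\quad\begin{cases}
\text{Minimize} & g(x(1))+\int_0^1L(t,x(t),u(t))\,dt\\
\text{subject to} & \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e. }t\in[0,1],\\
& x(0)=x_0,\quad x(1)\in C,\\
& h_j(t,x(t))\le0\quad\text{for all }t\in[0,1],\ j=1,\dots,k,
\end{cases}
$$

where $x(t)\in\mathbb R^n$ and $u$ is measurable. Throughout, $(\bar x,\bar u)$ is a *local minimizer*: for some $\varrho>0$ it is optimal among admissible processes with $\|x-\bar x\|_{L^\infty}\le\varrho$. We take $\bar u(t)\in U$ for all $t$. The basic hypotheses are the following.

**H1** The set $U\subset\mathbb R^m$ is compact, $C$ is closed and $g$ is locally Lipschitz.

**H2** The functions $f,L,h_j$ are $C^2$ in $x$. Together with their $x$-derivatives up to order two, $f$ and $L$ are measurable in $t$, continuous in $(x,u)$ and bounded on bounded sets, and the $h_j$ are continuous.

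Write

$$A(t)=f_x(t,\bar x(t),\bar u(t)),\qquad \bar L_x(t)=\nabla_xL(t,\bar x(t),\bar u(t)),\qquad\gamma_j(t)=\nabla_xh_j(t,\bar x(t)),$$

and let $\Phi(t,s)$ be the transition matrix of $A$. Set $\Delta f(t,u)=f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t))$, and define $\Delta L$ likewise. The index $j$ is *active* at $t$ if $h_j(t,\bar x(t))=0$.

A *multiplier* on an interval consists of a number $\lambda\ge0$, nonnegative locally finite measures $\mu_1,\dots,\mu_k$, and a right continuous arc $q$ such that

$$q(t)-q(s)=\int_s^t(\lambda\bar L_x-A^Tq)\,dr+\sum_j\int_{(s,t]}\gamma_j\,d\mu_j\qquad(s<t),\tag{1}$$

$$\operatorname{supp}\mu_j\subset\{t:h_j(t,\bar x(t))=0\},\tag{2}$$

$$q(t)\cdot\Delta f(t,u)-\lambda\Delta L(t,u)\le0\quad\text{for all }u\in U,\ \text{a.e. }t.\tag{3}$$

We put $|\mu|=\sum_j\mu_j$. The symbols $N_S$ and $\partial$ denote the limiting normal cone and the limiting subdifferential.

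We use the maximum principle in the following form. It is [17, Thm. 9.3.1], applied with $h=\max_jh_j$ and with the integral cost as an additional state.

**Maximum principle (MP).** *Suppose that $(\bar x,\bar u)$ locally minimizes $g_0(x(\sigma))+g_1(x(\sigma'))+\int_\sigma^{\sigma'}L\,dt$ subject to the dynamics, the state constraints, $x(\sigma)\in S_0$ and $x(\sigma')\in S_1$. Here $g_0,g_1$ are locally Lipschitz and $S_0,S_1$ are closed. Then there is a multiplier on $[\sigma,\sigma']$ with $\lambda+\|q\|_{L^\infty}+|\mu|([\sigma,\sigma'])>0$ and*

$$q(\sigma)-\sum_j\mu_j\{\sigma\}\gamma_j(\sigma)\in\lambda\partial g_0(\bar x(\sigma))+N_{S_0}(\bar x(\sigma)),\qquad-q(\sigma')\in\lambda\partial g_1(\bar x(\sigma'))+N_{S_1}(\bar x(\sigma')).$$

For $\tau\in[0,1)$, the restriction of $(\bar x,\bar u)$ to $[\tau,1]$ is a local minimizer for the problem restarted from $x(\tau)=\bar x(\tau)$. If a constraint is active at $\tau$, the MP for that problem is trivially satisfied by $\lambda=0$, $q=0$ and an atom at $\tau$.

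We call $\tau$ **nondegenerate** if there is a multiplier on $(\tau,1]$, with finite measures, such that

$$-q(1)\in\lambda\partial g(\bar x(1))+N_C(\bar x(1)),\tag{4}$$

$$\lambda+\|q\|_{L^\infty}+|\mu|((\tau,1])>0.\tag{5}$$

Otherwise $\tau$ is **degenerate**. Condition (5) is the strengthened nontriviality condition of [4] and [12].

## 3. A LOGARITHMIC INTEGRAL-TYPE CONSTRAINT QUALIFICATION

An inward pointing condition creates slack in the constraints where there is none. We ask only that slack can be *doubled*, and we measure the cost of doing so quickly.

Let $W(t)=\operatorname{co}\Delta f(t,U)$. This set is compact and convex, and it contains $0$. Fix $[a,b]\subset[0,1]$, and let $J$ be the set of indices active somewhere in $[a,b]$.

For $0<\delta<b-a$, let $M(\delta)\in[1,\infty]$ be the infimum of the numbers $M\ge1$ with the following property. For every $s\in[a,b-\delta)$ there is an arc $y$ on $[s,b]$ with

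$$\dot y-Ay\in MW(t)\ \text{ a.e.},\qquad y(s)=0,\tag{6}$$

$$\gamma_j\cdot y\le\tfrac12\ \text{ on }[s,b],\qquad\gamma_j\cdot y\le-1\ \text{ on }[s+\delta,b]\qquad(j\in J).\tag{7}$$

The function $M$ is nonincreasing. Our constraint qualification on $[a,b]$ is

$$\mathbf{CQ}_{\log}:\qquad\int_0^{b-a}\log M(\delta)\,d\delta<\infty.$$

For comparison, suppose that the condition of [12] holds with uniform constants at each starting time in a sufficiently small interval. It gives variations with $\gamma_j(t)\cdot y(t)\le-c(t-s)$ for some $c>0$, so that $M(\delta)=O(1/\delta)$. Condition $\mathbf{CQ}_{\log}$ allows $M(\delta)=\exp(\delta^{-\alpha})$ for any $\alpha<1$.

**Theorem 3.1.** *Assume H1, H2 and $\mathbf{CQ}_{\log}$ on $[a,b]$. Then every $\tau\in(a,b]$ with $\tau<1$ is nondegenerate.*

The following example shows that the logarithmic integral marks a real threshold.

**Example 3.2.** Let $\omega$ be continuous and strictly increasing on $[0,1]$, with $\omega(0)=0$. Take $U=[0,1]\times[-1,1]$ and

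$$\dot x_1=u_1\omega(u_1)-x_2,\qquad\dot x_2=u_2\,\omega(u_1),\qquad x(0)=0,\qquad x_1\le0.$$

Consider the process $(\bar x,\bar u)=(0,0)$. The control appears in $\dot x_1$, yet no velocity at the origin points inward.

For $\epsilon=\delta/3$, the variation $\dot y-Ay=\epsilon^{-2}(\epsilon,1)$ gives

$$y_1(t)=\frac{t-s}{\epsilon}-\frac{(t-s)^2}{2\epsilon^2},$$

which satisfies (7). Hence $M(\delta)\le\max\{1,\,9/(\delta^2\omega(\delta/3))\}$. Thus $\mathbf{CQ}_{\log}$ holds along this process whenever

$$\int_0^1\log\frac{\omega(1)}{\omega(r)}\,dr<\infty.\tag{8}$$

Suppose now that (8) fails. For an admissible process put $X(t)=\int_0^t\omega(u_1)$ and $Y(t)=\int_0^tX$. Since $x_2\le X$, the state constraint gives $\int_0^tu_1\omega(u_1)\le Y(t)$. Splitting according to whether $u_1\le\epsilon$, we obtain

$$\dot Y=X\le\omega(\epsilon)+Y/\epsilon\qquad(0<\epsilon\le1).$$

Therefore $\dot Y\le2Y/\omega^{-1}(Y)$ wherever $Y>0$. By Fubini's theorem, $\int_0^{\omega(1)}\omega^{-1}(Y)\,dY/Y$ equals the divergent integral in (8). Osgood's lemma gives $Y\equiv0$, so $u_1=0$ a.e. Consequently $(0,0)$ is a minimizer for $L=-\omega(u_1)$, $g=0$ and $C=\mathbb R^2$.

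On any open subinterval, (3) reads $q_1u_1+q_2u_2+\lambda\le0$ for $0<u_1\le1$ and $|u_2|\le1$. This forces $\lambda=0$ and $q_2=0$. Since $\dot q_2=q_1$ and $dq_1=d\mu$, also $q_1=0$ and $\mu=0$. So *this minimizer has no nonzero multiplier on any open interval*. As (4) gives $q(1)=0$, there is no atom at $1$ either, and every time is degenerate.

The choice $\omega(r)=e^{-1/r}$ gives such an example with autonomous $C^\infty$ data and $\log M(\delta)=O(1/\delta)$.

## 4. THE ANALYTIC RESULT

We now assume no constraint qualification, and add two hypotheses.

**H3** For each $t$, zero is not in the convex hull of the vectors $\gamma_j(t)$ with $j$ active at $t$.

**H4** The functions $f,L,h_j$ are real analytic, and $U$ is subanalytic.

Hypothesis H3 does not involve the dynamics. For a single constraint it says that $\nabla_xh\ne0$ at contact points.

The word *subanalytic* means globally subanalytic [18]. The process $(\bar x,\bar u)$ is subanalytic on a compact interval if, for example, $\bar u$ consists there of finitely many pieces, each analytic up to its endpoints.

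Define

$$H(t,q)=\max_{w\in W(t)}q\cdot w\ge0,\qquad K(t)=\{q:H(t,q)=0\}.$$

Thus $K(t)$ is the normal cone to $\operatorname{co}f(t,\bar x(t),U)$ at the optimal velocity.

**Theorem 4.1.** *Assume H1–H4, and let the local minimizer $(\bar x,\bar u)$ be subanalytic on a compact interval $I\subset[0,1]$. There is a finite set $E\subset I$, containing the endpoints of $I$, such that the following hold for every $\tau\in I\setminus E$.*

**(a)** *On a neighborhood of $\tau$ there is a multiplier with $d\mu_j=\nu_j\,dt$, where $q$ and the $\nu_j$ are real analytic and $(\lambda,q(t))\ne0$ for all $t$.*

**(b)** *If $\tau$ is degenerate, then (a) holds with $\lambda=0$.*

*If, in addition, $K(t)$ is polyhedral for all $t\in I$, then $E$ can be chosen so that the following also hold.*

**(c)** *Every $\tau\in I\setminus E$ is nondegenerate.*

**(d)** *For every $\tau\in I$ with $\tau<\max I$, there is a multiplier on $(\tau,1]$ satisfying (4) and (5). Its measures are finite on $[s,1]$ for each $s>\tau$.*

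The cone $K(t)$ is polyhedral in each of these cases:

- $f$ is affine in $u$ and $U$ is a polytope;
- $f$ is affine in $u$ and $U$ is defined by finitely many convex analytic inequalities that hold strictly at some point;
- $n\le2$, with no further condition on $f$ or $U$.

In the first two cases, $K(t)$ is a linear preimage of the polyhedral cone $N_U(\bar u(t))$. No convexity of $L$ is required.

Since $I$ is arbitrary, the theorem also applies to chattering. If $\bar u$ is analytic outside a closed countable set and the cones are polyhedral, at most countably many times are degenerate.

When $L=0$, assertion (a) is satisfied by $(\lambda,q)=(1,0)$, and the content of the theorem lies in (b)–(d). When $C=\mathbb R^n$, H3 shows that the multipliers in (c) and (d) satisfy $\lambda+\operatorname{meas}\{q\neq0\}>0$.

Example 3.2 has $n=2$ and shows that (a), (c) and (d) fail for $C^\infty$ data. The next two examples show that the exceptional set and the polyhedrality hypothesis are needed.

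**Example 4.2** (of Dubovitskii's type). Minimize $\int_0^1u\,dt$ subject to $\dot x=tu$, $|u|\le1$, $x(0)=0$ and $-x\le0$. The cost equals $x(1)+\int_0^1x\,t^{-2}dt$, so $(0,0)$ is optimal. Conditions (1)–(4) force $q=\lambda/t$ for $t<1$ and $\mu=\lambda(t^{-2}dt+\delta_{\{1\}})$. Thus $\tau=0$ is the only degenerate time, and there the measure in (d) has infinite mass.

**Example 4.3.** Minimize $-\int_0^1|u|^2dt$ with $U=[-1,1]^2$, a free right endpoint, and

$$\dot x_1=x_2+u_1^2,\qquad\dot x_2=x_3-2u_1u_2,\qquad\dot x_3=u_2^2,\qquad x(0)=0,\qquad x_1\le0.$$

For an admissible process and $\rho>0$,

$$\frac d{dt}\Big[e^{-\rho t}(\rho^2x_1+\rho x_2+x_3)\Big]=e^{-\rho t}\big[-\rho^3x_1+(\rho u_1-u_2)^2\big].$$

Integrating over $[0,1]$ gives, for each $T<1$,

$$\int_0^T(\rho u_1-u_2)^2dt=O\big(\rho^2e^{-\rho(1-T)}\big)\qquad(\rho\to\infty).$$

Hence $u=0$, and $(0,0)$ is the only admissible process.

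Let a multiplier on $(\tau,1]$ satisfy (4), and put $\varphi=-q_3$. Then $\dot\varphi=q_2$, $\ddot\varphi=-q_1$ and $\varphi(1)=0$. Condition (3) becomes

$$\ddot\varphi\,u_1^2+2\dot\varphi\,u_1u_2+\varphi\,u_2^2\ge\lambda|u|^2.$$

It gives $\varphi\ge\lambda$, so $\lambda=0$. It also gives $\varphi\ddot\varphi\ge\dot\varphi^2$, so $\log\varphi$ is convex where $\varphi>0$. A convex function cannot tend to $-\infty$ in finite time. Therefore $\varphi\equiv0$ and the multiplier vanishes.

Every time is thus degenerate, although the data are polynomial. Here $K(t)$ is linearly isomorphic to a circular cone. The local multiplier in (b) is $q=-e^{-t}(1,1,1)$, $\nu=e^{-t}$.

## 5. PROOF OF THE MAIN RESULTS

We first prove Theorem 3.1. We then show that, in the analytic case, either $\mathbf{CQ}_{\log}$ holds or multipliers can be constructed directly. Below, $c>0$ and $\kappa\in(0,1]$ denote constants that may change from line to line.

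The first lemma does not use optimality.

**Lemma 5.1.** *Assume H1, H2 and $\mathbf{CQ}_{\log}$ on $[a,b]$, and let $\sigma\in(a,b]$. There are a compact set $S\ni\bar x(\sigma)$ and a constant $c_0$ with the following properties.*

*(i) Each $\xi\in S$ is reached from $\bar x(a)$ by a process on $[a,\sigma]$ that satisfies the state constraints and stays within $\varrho$ of $\bar x$. Its integral cost exceeds that of $(\bar x,\bar u)$ by at most $c_0|\xi-\bar x(\sigma)|$.*

*(ii) If $m_j\ge0$ and $-\sum_{j\in J}m_j\gamma_j(\sigma)\in N_S(\bar x(\sigma))$, then all $m_j$ vanish.*

**Proof of Theorem 3.1.** Apply the lemma with $\sigma=\tau$. By (i) and concatenation, $(\bar x,\bar u)$ is a local minimizer on $[\tau,1]$ for the cost

$$c_0|x(\tau)-\bar x(\tau)|+g(x(1))+\int_\tau^1L\,dt,$$

with endpoint constraints $x(\tau)\in S$ and $x(1)\in C$. The MP gives a multiplier satisfying (4). If (5) failed, some $\mu_j\{\tau\}$ would be positive and $-\sum_j\mu_j\{\tau\}\gamma_j(\tau)$ would belong to $N_S(\bar x(\tau))$. This contradicts (ii). ∎

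We next give a dual test for $\mathbf{CQ}_{\log}$. Let $\Gamma(t)$ be the matrix with columns $\gamma_j(t)$, $j\in J$, and write $|\nu|=\sum_j|\nu_j|$. Consider the system

$$\dot q=-A^Tq+\Gamma\nu,\qquad\nu\ge0.\tag{9}$$

A *test pair* on $[s,b]$ is a solution of (9) with $q(b)=0$ and $\int_s^b|\nu|\,dt=1$.

Call $[a,b]$ *short* if there is a vector $e$ such that $\gamma_j(r)\cdot\Phi(r,t)e\ge1$ for all $j\in J$ and $r,t\in[a,b]$. By H3 and continuity, all sufficiently small intervals around a given time are short.

**Lemma 5.2.** *Let $[a,b]$ be short. Suppose that there are $c,\kappa$ such that, for every $s\in[a,b)$ and every test pair on $[s,b]$,*

$$\int|q|\,dt\le c\Big(\int H(t,q)\,dt\Big)^\kappa.\tag{10}$$

*Then $M(\delta)=O(\delta^{-1/\kappa})$. In particular, $\mathbf{CQ}_{\log}$ holds on $[a,b]$.*

We shall use the following standard facts [18].

**(S1)** Sets and functions defined from subanalytic ones by first order formulas are subanalytic. A subanalytic family of nonempty sets has a subanalytic selection. A subanalytic family of finite sets has bounded cardinality.

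**(S2)** A subanalytic subset of $\mathbb R$ is a finite union of points and intervals. A subanalytic function on a bounded interval is analytic outside a finite set. It has one-sided limits in $[-\infty,\infty]$, and near each exceptional point or endpoint it grows at most like a negative power of the distance.

**(S3)** Continuous subanalytic functions $\phi,\psi$ on a compact set are Hölder continuous. If $\psi=0$ implies $\phi=0$, then $|\phi|\le c|\psi|^\kappa$ (Łojasiewicz's inequality).

We also need one consequence of these facts.

**(S4)** Let $\phi(t,z)$ be subanalytic, and positively homogeneous and Lipschitz in $z$, uniformly in $t$. Then $\phi$ is continuous except at finitely many values of $t$.

Indeed, by (S2) and the Lipschitz bound, $t\mapsto\phi(t,\cdot)$ has one-sided limits, uniformly on the unit ball. Its discontinuities are therefore countable. They form a subanalytic subset of $\mathbb R$, which must be finite.

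In particular, on compact intervals avoiding a certain finite set, (S3) and homogeneity give

$$\operatorname{dist}(q,K(t))\le c\,|q|^{1-\kappa}H(t,q)^\kappa.\tag{11}$$

The next lemma will be applied in two different dimensions, so we state it for general data.

**Lemma 5.3.** *Let $A(t)\in\mathbb R^{d\times d}$, $\Gamma(t)\in\mathbb R^{d\times l}$ and $W(t)\subset\mathbb R^d$ be bounded and subanalytic on a bounded interval, with $W(t)$ compact, convex and containing $0$. Define $H$ and $K$ from $W$ as above. The interval splits into finitely many points and open intervals $O$, on each of which one of the following holds.*

**(I)** *Near each point of $O$, system (9) has an analytic solution with $q(t)\in K(t)\setminus\{0\}$.*

**(II)** *For each $[a,b]\subset O$ there are $c,\kappa$ such that (10) holds on every subinterval of $[a,b]$, for every solution of (9) with $\|q\|_{L^\infty}\le1$ and $\|\nu\|_{L^1}\le1$.*

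For polyhedral cones there is a sharper alternative, in which the costate vanishes in finite time. We write $K(t)^\circ$ for the polar cone.

**Lemma 5.4.** *Under the hypotheses of Theorem 4.1(c), $I$ splits into finitely many points and open intervals $O=(t_0,t_1)$. On each $O$ the set $J$ of active indices is constant, and one of the following holds.*

**(I′)** *For each $b\in O$, system (9) has a smooth solution on $(t_0,b]$ with $q(t)\in K(t)$, $q(b)=0$, and $|\nu|>0$ on $(t_0,b)$.*

**(II′)** *For each $[a,b]\subset O$ there are $c$ and an integer $N\ge1$ with the following property. For every $s\in[a,b)$ there is a smooth arc $y$ on $[s,b]$ such that, with $w=\dot y-Ay$,*

$$y(s)=0,\qquad w(t)\in K(t)^\circ,\qquad|w(t)|\le c,\qquad\gamma_j(t)\cdot y(t)\le-(t-s)^N\quad(j\in J).$$

**Proof of Theorem 4.1.** By (S2), the active set is constant between finitely many times. On each resulting interval we apply Lemma 5.3 to $(A,\Gamma,W)$. We also apply it to the extended system

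$$\tilde A=\begin{pmatrix}A&0\\\bar L_x^T&0\end{pmatrix},\qquad\tilde\Gamma=\begin{pmatrix}\Gamma\\0\end{pmatrix},\qquad\tilde W(t)=\operatorname{co}\big((\Delta f,\Delta L)(t,U)\cup\{(0,1)\}\big).$$

For $\tilde q=(q,-\lambda)$, the extended form of (9) says that $\lambda$ is constant and that (1) holds with $d\mu=\nu\,dt$. The condition $\tilde H(t,\tilde q)=0$ says that $\lambda\ge0$ and that (3) holds at $t$.

Let $E$ consist of the endpoints of $I$, all these partition points, the exceptional points for (11) and, in the polyhedral case, the partition points of Lemma 5.4. Fix a component $O=(t_0,t_1)$ of $I\setminus E$. Each of the alternatives above passes to subintervals, so we may use them on $O$.

*Proof of (b).* If (I) holds for $(A,\Gamma,W)$, it gives (a) with $\lambda=0$. Otherwise (II) holds. Given $\tau\in O$, choose a short interval $[a,b]\subset O$ with $a<\tau<b$. Test pairs have uniformly bounded $q$, so after scaling (II) gives the hypothesis of Lemma 5.2. By Theorem 3.1, $\tau$ is nondegenerate.

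*Proof of (a).* Alternative (I) for the extended system is assertion (a). We show that (II) cannot hold for that system.

Suppose that it does, and fix a short interval $[a,b]\subset O$. Restricting to $\lambda=0$ gives (II) for $(A,\Gamma,W)$, so $\mathbf{CQ}_{\log}$ holds on $[a,b]$.

Reversing time replaces $(A,\Gamma,W)$ by $(-A(-t),\Gamma(-t),-W(-t))$. The map $(q,\nu)\mapsto(-q(-t),\nu(-t))$ is a bijection between the corresponding solutions of (9), and it preserves both sides of (10). Shortness is preserved as well. Hence $\mathbf{CQ}_{\log}$ also holds for the reversed process.

Take $a<\sigma<\sigma'<b$. Lemma 5.1 gives a set $S$ at $\sigma$. Applied to the reversed process, it gives a set $S'$ at $\sigma'$ whose points can be steered to $\bar x(b)$. For $c_0$ large, $(\bar x,\bar u)$ then locally minimizes

$$c_0|x(\sigma)-\bar x(\sigma)|+c_0|x(\sigma')-\bar x(\sigma')|+\int_\sigma^{\sigma'}L\,dt$$

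with $x(\sigma)\in S$ and $x(\sigma')\in S'$. Let $(\lambda,q,\mu)$ be given by the MP.

Approximate the restriction of $\mu$ to $(\sigma,\sigma')$, weakly\* on $[\sigma,\sigma']$, by nonnegative densities of the same mass. Solve the extended system (9) with these densities and initial value $(q(\sigma),-\lambda)$. The solutions converge boundedly and a.e. to $\tilde q=(q,-\lambda)$. Since $\tilde H(t,\tilde q)=0$ a.e., (II) implies $\tilde q=0$ a.e.

Thus $\lambda=0$ and $q=0$ on $[\sigma,\sigma')$. Taking the scalar product of (1) with $e$ shows that $\mu$ vanishes on $(\sigma,\sigma')$. The transversality conditions reduce to

$$-\sum_j\mu_j\{\sigma\}\gamma_j(\sigma)\in N_S(\bar x(\sigma)),\qquad-\sum_j\mu_j\{\sigma'\}\gamma_j(\sigma')\in N_{S'}(\bar x(\sigma')).$$

By Lemma 5.1(ii), the atoms vanish too. This contradicts nontriviality in the MP.

*Proof of (c) and (d) under (I′).* Given $\tau\in[t_0,t_1)$, choose $b\in(\tau,t_1)$. Extend the solution in (I′) by zero to $(b,1]$, and take $\lambda=0$. Conditions (1)–(5) hold on $(\tau,1]$. The measures are locally finite, and they are finite if $\tau>t_0$.

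*Proof of (c) under (II′).* Let $[a,b]\subset O$ be short, and let $(q,\nu)$ be a test pair on $[s,b]$. Take $y$ from (II′). The product $q\cdot y$ vanishes at $s$ and at $b$, so

$$\int_s^b(t-s)^N|\nu|\,dt\le-\int_s^b\Gamma\nu\cdot y\,dt=\int_s^bq\cdot w\,dt\le c\int_s^b\operatorname{dist}(q,K(t))\,dt.$$

Moreover $|q(t)|\le c\int_t^b|\nu|$. By Fubini's theorem and Jensen's inequality,

$$\int_s^b|q|\,dt\le c\int_s^b(t-s)|\nu|\,dt\le c\Big(\int_s^b(t-s)^N|\nu|\,dt\Big)^{1/N}.$$

Together with (11) and Hölder's inequality, these estimates give (10). Lemma 5.2 and Theorem 3.1 show that every point of $O$ is nondegenerate.

*Proof of (d) under (II′).* Only $\tau=t_0$ remains. Fix $b\in O$ and times $\tau_i\in(t_0,b)$ decreasing to $t_0$. Let $(\lambda^i,q^i,\mu^i)$ be nondegenerate multipliers on $(\tau_i,1]$, and put

$$\Lambda_i=\lambda^i+|q^i(1)|+|\mu^i|([b,1]).$$

By (1), $|q^i(b)|\le c\Lambda_i$. For $s\in[\tau_i,b)$, take $y$ from (II′) and integrate $d(q^i\cdot y)$ over $(s,b]$. This gives

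$$\int_{(s,b]}(t-s)^Nd|\mu^i|\le-q^i(b)\cdot y(b)+\int_s^b\big(q^i\cdot w+\lambda^i\bar L_x\cdot y\big)\,dt.\tag{12}$$

When $\lambda^i=0$, we have $q^i\cdot w\le0$. If $\Lambda_i$ were zero, (12) with $s=\tau_i$ would therefore give $\mu^i=0$ and $q^i=0$, contrary to (5). So we may normalize $\Lambda_i=1$.

To bound the measures, note that $\mathbf{CQ}_{\log}$ holds on every short interval in $O$, as shown in the proof of (c). Let $[a',b']\subset(t_0,b]$ be short, and let $0<\delta<b'-a'$. Choose an arc $y$ satisfying (6) and (7) on $[a',b']$, with $s=a'$ and a finite $M$. By (3), $q^i\cdot(\dot y-Ay)\le cM\lambda^i$. Integrating $d(q^i\cdot y)$ yields, for $\tau_i<a'$,

$$|\mu^i|((a'+\delta,b'])\le\tfrac12|\mu^i|((a',a'+\delta])+cM\big(\lambda^i+|q^i(b')|\big).$$

This estimate still involves the mass to the left of $a'+\delta$. We remove that term by using instead the variation constructed in Step 1 of the proof of Lemma 5.1, with $a=a'$ and $\sigma=b'$. It satisfies $y(a')=0$, $\dot y-Ay\in W(t)$, and $\gamma_j\cdot y<0$ on $(a',b']$. The same integration now gives, for each $s\in(a',b')$,

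$$|\mu^i|([s,b'])\le c_s\big(\lambda^i+|q^i(b')|\big),$$

with $c_s$ independent of $i$. By (1), $|q^i|$ obeys a bound of the same form on $[s,b']$.

On a compact subset of $O$, all intervals below some fixed length are short. Finitely many applications of the last estimate, moving left from $b$, therefore show that $\limsup_i|\mu^i|([s,1])<\infty$ for every $s>t_0$.

Along a subsequence, $\lambda^i\to\lambda$, $q^i(1)\to q(1)$, and $\mu^i\to\mu$ against continuous functions with compact support in $(t_0,1]$. Define $q$ by solving (1) backward from $q(1)$. Then $q^i(t)\to q(t)$ outside the atoms of $\mu$, and (2)–(4) pass to the limit. Since $[b,1]$ is compact, $\lambda+|q(1)|+|\mu|([b,1])\ge1$. This implies (5). ∎

## Appendix A. Proof of Lemmas

**Proof** (of Lemma 5.1). If $J$ is empty, take $S=\{\bar x(\sigma)\}$. Assume that $J\ne\emptyset$.

*Step 1: an infinite sequence of doublings.* Put

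$$\delta_i=2^{-i}+\operatorname{meas}\{\delta:M(\delta)\ge2^{i/2}\},\qquad s_i=a+\sum_{l>i}\delta_l.$$

The series converges by $\mathbf{CQ}_{\log}$. Choose $i_0\ge4$ with $s_{i_0-1}<\sigma$. For $i\ge i_0$, monotonicity gives $M(\delta_i)<2^{i/2}$. So there is an arc $y_i$ satisfying (6) and (7) with $s=s_i$, $\delta=\delta_i$ and $M=2^{i/2}$. Extend it by zero to $[a,s_i]$, and set

$$y=\sum_{i\ge i_0}2^{-i}y_i.$$

The series converges in $W^{1,\infty}$. Define a nondecreasing step function $\beta\le1$ on $(a,\sigma]$ by

$$\beta=4\cdot2^{-i/2}\ \text{ on }(s_i,s_{i-1}]\quad(i>i_0),\qquad\beta=4\cdot2^{-i_0/2}\ \text{ on }(s_{i_0},\sigma].$$

On the step with index $i$, the terms of smaller index vanish. The $i$-th term contributes at most $2^{-i-1}$ to $\gamma_j\cdot y$, and the terms of larger index together contribute at most $-2^{-i}$. Also $\sum_{l\ge i}2^{-l/2}\le\beta$. Hence

$$y(a)=0,\qquad w:=\dot y-Ay\in\beta W,\qquad\gamma_j\cdot y\le-\beta^2/32\quad\text{on }(a,\sigma].\tag{A.1}$$

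*Step 2: ordinary controls.* Let $\epsilon>0$. Divide each step of $\beta$ into finitely many intervals $Q$ of length at most $\epsilon\beta_Q$, where $\beta_Q$ is the value of $\beta$ on $Q$.

The integral of a bounded measurable multifunction with compact values equals the integral of its convex hull [19, Ch. 8]. By measurable selection there is therefore a control $\hat u$ such that, on every $Q$,

$$\int_Q\Phi(a,t)w(t)\,dt=\beta_Q\int_QF\,dt,\qquad F(t):=\Phi(a,t)\Delta f(t,\hat u(t)).$$

Repeated halving by Lyapunov's convexity theorem gives an increasing family of sets $Q(r)\subset Q$, $0\le r\le1$, with

$$\int_{Q(r)}(1,F)\,dt=r\int_Q(1,F)\,dt.$$

For small $\theta\ge0$ let $T_\theta=\bigcup_QQ(\theta\beta_Q)$. Let $x_\theta$ start from $\bar x(a)$ and use the control $\hat u$ on $T_\theta$ and $\bar u$ elsewhere. Put

$$z_\theta(t)=\Phi(t,a)\int_{T_\theta\cap[a,t]}F\,dr.$$

Then $z_\theta=\theta y$ at the endpoints of each $Q$, and in particular at $\sigma$. Consequently

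$$|z_\theta(t)-\theta y(t)|\le c\,\epsilon\,\theta\beta(t)^2.\tag{A.2}$$

Here and in the next step, $c$ is independent of $\epsilon$ and $\theta$.

*Step 3: the nonlinear error.* Let $0\le\theta'\le\theta$ and $v=x_\theta-x_{\theta'}$. The set $(T_\theta\setminus T_{\theta'})\cap[a,t]$ has measure at most $(\theta-\theta')\beta(t)$. Gronwall's inequality gives $|v(t)|\le c(\theta-\theta')\beta(t)$. By H2,

$$\dot v-Av=\begin{cases}O(\theta\beta|v|)&\text{outside }T_\theta,\\O(|v|)&\text{on }T_{\theta'},\\\Delta f(t,\hat u)+O(\theta\beta)&\text{on }T_\theta\setminus T_{\theta'}.\end{cases}$$

Integrating, we obtain

$$|(x_\theta-x_{\theta'})(t)-(z_\theta-z_{\theta'})(t)|\le c\,\theta(\theta-\theta')\beta(t)^2.\tag{A.3}$$

Take $\theta'=0$ and use (A.1) and (A.2). For $j\in J$,

$$h_j(t,x_\theta(t))\le h_j(t,\bar x(t))+\theta\beta(t)^2\big(-\tfrac1{32}+c\epsilon+c\theta\big).$$

Fix $\epsilon$ and then $\theta_0$ so small that the right side is nonpositive for $\theta\le\theta_0$. Reducing $\theta_0$, we also ensure that the constraints outside $J$ hold and that $|x_\theta-\bar x|\le\varrho$. The integral cost changes by $O(\theta)$.

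*Step 4: the set $S$.* Let $S=\{x_\theta(\sigma):0\le\theta\le\theta_0\}$. By (A.3),

$$|x_\theta(\sigma)-x_{\theta'}(\sigma)-(\theta-\theta')y(\sigma)|\le c\,\theta(\theta-\theta').$$

Since $y(\sigma)\ne0$, the parametrization of $S$ is bi-Lipschitz when $\theta_0$ is small. This proves (i).

Let $\zeta$ be a proximal normal to $S$ at $x_{\theta'}(\sigma)$, with $\theta'<\theta_0$. Letting $\theta\downarrow\theta'$ gives $\zeta\cdot y(\sigma)\le c\theta'|\zeta|$. Passing to the limit, we find $\zeta\cdot y(\sigma)\le0$ for all $\zeta\in N_S(\bar x(\sigma))$. As $\gamma_j(\sigma)\cdot y(\sigma)<0$ for $j\in J$, (ii) follows. ∎

**Proof** (of Lemma 5.2). We may assume that $J\neq\emptyset$. Fix $\delta$ and $s\in[a,b-\delta)$. Let $\varphi=\frac12$ on $[s,s+\delta)$ and $\varphi=-1$ on $[s+\delta,b]$. With $c$ as in (10), put

$$M=\max\{1,(3c|e|/\delta)^{1/\kappa}\}.$$

The set $\mathcal Y$ of solutions of (6) is convex and compact in the uniform norm. For $y\in\mathcal Y$ and a test pair $(q,\nu)$, define

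$$\Psi(y,\nu)=\sum_{j\in J}\int_s^b\nu_j(\gamma_j\cdot y-\varphi)\,dt,\qquad\alpha=\int_{s+\delta}^b|\nu|\,dt.$$

Integration by parts gives $\int\Gamma\nu\cdot y=-\int q\cdot(\dot y-Ay)$. Therefore

$$\min_{y\in\mathcal Y}\Psi(y,\nu)=\frac{3\alpha-1}2-M\int_s^bH(t,q)\,dt.$$

This is nonpositive if $\alpha\le\frac13$. If $\alpha>\frac13$, then for $t\in[s,s+\delta]$,

$$-q(t)\cdot e=\sum_j\int_t^b\nu_j(r)\,\gamma_j(r)\cdot\Phi(r,t)e\,dr\ge\tfrac13.$$

Hence $\int|q|\ge\delta/(3|e|)$. By (10), $M\int H\ge1$, and the minimum is again nonpositive.

The function $\Psi$ is continuous and affine in each variable, the set of test densities is convex, and $\mathcal Y$ is compact and convex. The minimax theorem [20] gives one $y\in\mathcal Y$ with $\Psi(y,\nu)\le0$ for all test densities. Thus $\gamma_j\cdot y\le\varphi$ a.e., and (7) follows by continuity. ∎

**Proof** (of Lemma 5.3). Write $z=(q,\nu)$. At each of finitely many stages we discard finitely many times and work separately on the remaining intervals.

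*Step 1: reduction.* Let $G_0(t)=K(t)\times\mathbb R^l_+$. Given a subanalytic family of closed convex cones $G_i(t)$, let $V_i(t)$ be the linear span of the projection of $G_i(t)$ to the $q$-space. Let $P_i(t)$ be the orthogonal projection onto $V_i(t)^\perp$. We may assume that $A$, $\Gamma$ and $P_i$ are analytic. Define

$$\ell_i(t,z)=\dot P_iq+P_i(-A^Tq+\Gamma\nu),\qquad G_{i+1}(t)=\{z\in G_i(t):\ell_i(t,z)=0\}.$$

The spaces $V_i(t)$ decrease with $i$, and their dimensions are constant on each remaining interval. On such an interval there is therefore an index $p\le d$ with $V_{p+1}=V_p$. By (S4), we may assume that the functions $d_i(t,z)=\operatorname{dist}(z,G_i(t))$ are continuous and that (11) holds on compact subintervals.

*Step 2: if $V_p\ne\{0\}$, then (I) holds.* Put $P=P_p$ and $Z(t)=\operatorname{span}G_{p+1}(t)$. Then $\ell_p(t,\cdot)$ vanishes on $Z(t)$, and $Z(t)$ projects onto $V_p(t)$. By (S1) and (S2), we can choose the following objects analytically:

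- a point $z_0(t)=(q_0(t),\nu_0(t))$ in the relative interior of $G_{p+1}(t)$, with $q_0(t)\ne0$;
- a positive radius such that the ball of that radius about $z_0(t)$ in $Z(t)$ lies in $G_{p+1}(t)$;
- a matrix $R(t)$ such that $(q,R(t)q)\in Z(t)$ for all $q\in V_p(t)$.

Given $\tau$, solve the linear analytic equation

$$\dot q=-A^Tq+\Gamma\nu,\qquad\nu=\nu_0+R(q-Pq-q_0),\qquad q(\tau)=q_0(\tau).$$

The pair $(q-Pq,\nu)$ belongs to $Z(t)$. Hence

$$\frac d{dt}(Pq)=\ell_p(t,(q,\nu))=\ell_p(t,(Pq,0)).$$

This is a homogeneous linear equation for $Pq$, with zero initial value, so $Pq\equiv0$. Thus $(q,\nu)\in Z(t)$, and this pair equals $z_0$ at $\tau$. For $t$ near $\tau$ it lies in $G_{p+1}(t)\subset G_0(t)$, and $q(t)\ne0$. This proves (I).

*Step 3: if $V_p=\{0\}$, then (II) holds.* Fix $[a,b]$. Consider pairs $z=(q,\nu)$ on subintervals $[s,s']\subset[a,b]$, with $q$ absolutely continuous, $\|q\|_{L^\infty}\le1$ and $\|\nu\|_{L^1}\le1$. They need not solve (9). Put

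$$r_z=\dot q+A^Tq-\Gamma\nu,\qquad\mathcal E_i(z)=\int_s^{s'}\big(|r_z|+d_i(t,z)\big)\,dt.$$

We prove by downward induction on $i$ that

$$\int_s^{s'}|q|\,dt\le c\,\mathcal E_i(z)^\kappa,\tag{A.4}$$

with constants independent of $z$, $s$ and $s'$. For $i=p$ this follows from $|q|\le d_p(t,z)$.

Assume (A.4) for $i+1$. By (S3) and homogeneity, on $[a,b]$ we have

$$|d_i(t,z)-d_i(t',z)|\le c|t-t'|^\kappa|z|,\qquad d_{i+1}\le c|z|^{1-\kappa}(d_i+|\ell_i|)^\kappa.\tag{A.5}$$

The case $\mathcal E_i(z)\ge1$ is trivial. So it suffices to show that $\int|q|\le c\eta^\kappa$ whenever $0<\eta<1$ and $\mathcal E_i(z)\le\eta^2$. This is clear if $s'-s\le\eta$. Otherwise define

$$z_\eta(t)=\frac1\eta\int_t^{t+\eta}z(t')\,dt'\qquad(s\le t\le s'-\eta).$$

The pair $z_\eta=(q_\eta,\nu_\eta)$ satisfies the same norm bounds as $z$. Since $A$ and $\Gamma$ are Lipschitz,

$$\int|r_{z_\eta}|\,dt\le\eta^2+c\eta.$$

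Since $d_i(t,\cdot)$ is convex, Jensen's inequality and (A.5) give

$$\int d_i(t,z_\eta)\,dt\le\eta^2+c\eta^\kappa.$$

Finally, $\ell_i(t,z)=\frac d{dt}(P_iq)-P_ir_z$ and $|P_iq|\le d_i(t,z)$. The coefficients of $\ell_i$ are Lipschitz, so averaging this identity yields

$$\int|\ell_i(t,z_\eta)|\,dt\le\frac2\eta\int|P_iq|\,dt+\eta^2+c\eta\le c\eta.$$

The second inequality in (A.5) and Hölder's inequality now give $\mathcal E_{i+1}(z_\eta)\le c\eta^\kappa$. By the induction hypothesis, $\int|q_\eta|\le c\eta^\kappa$. As $\|\dot q\|_{L^1}\le c$,

$$\int_s^{s'}|q|\,dt\le\eta+\eta\|\dot q\|_{L^1}+\int_s^{s'-\eta}|q_\eta|\,dt\le c\eta^\kappa.$$

This completes the induction.

For a solution of (9), $\mathcal E_0(z)=\int\operatorname{dist}(q,K(t))\,dt$. Combining (A.4) for $i=0$ with (11) and Hölder's inequality proves (II). ∎

**Proof** (of Lemma 5.4). The cone $K(t)^\circ$ is the sum of its lineality space and a pointed polyhedral cone orthogonal to that space. The unit extreme vectors of the pointed part form a subanalytic family of finite sets. By (S1) there is therefore a subanalytic matrix $B(t)$, of fixed size, whose columns generate $K(t)^\circ$. Equivalently, $K(t)=\{q:B(t)^Tq\le0\}$.

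By compactness, it suffices to prove the alternative on a one-sided punctured neighborhood $O$ of each point of $I$. We may suppose that $J$ is constant on $O$. If $J$ is empty, (II′) holds with $y=0$.

*Step 1: an ordered skew field.* Let $\mathcal H$ be the field of one-sided germs of subanalytic functions at the given point. By (S1) and (S2), it is closed under differentiation and totally ordered by eventual sign.

Let $\mathcal R=\mathcal H[D]$, with $D=d/dt$, be the ring of linear differential operators. Call an operator positive if its leading coefficient is positive. Sums and products of positive operators are positive, so $\mathcal R$ is a totally ordered ring.

Left and right Euclidean division make $\mathcal R$ an Ore domain. It has a skew field of fractions $\mathcal F$, in which every finite family has a common left denominator and a common right denominator. The order of a totally ordered Ore domain extends to its skew field of fractions [21, Ch. VI]. The denominators may be taken positive.

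Farkas' lemma holds over $\mathcal F$: if a finite system $\sum_la_{il}x_l\le b_i$ has no solution, then there are $\pi_i\ge0$ with $\sum_i\pi_ia_{il}=0$ for all $l$ and $\sum_i\pi_ib_i<0$. Indeed, Fourier–Motzkin elimination only adds inequalities and multiplies them on the left by positive elements, so it does not use commutativity.

Apply this to the system

$$(D-A)Y=BV,\qquad V\ge0,\qquad\gamma_j^TY\le-1\quad(j\in J),$$

in unknown columns $Y,V$ over $\mathcal F$. If it is solvable, clear denominators on the right. Otherwise, clear the denominators of the Farkas multipliers on the left. We obtain one of the following, with all entries in $\mathcal R$.

*Primal case.* There are columns $Y,V$ such that

$$(D-A)Y=BV,\qquad V\ge0,\qquad-\gamma_j^TY>0\quad(j\in J).\tag{A.6}$$

*Dual case.* There are a row $Q$ and operators $\Pi_j\ge0$, not all zero, such that

$$Q(D-A)+\sum_{j\in J}\Pi_j\gamma_j^T=0,\qquad-QB\ge0.\tag{A.7}$$

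Shrink $O=(t_0,t_1)$ so that all coefficients are analytic on $O$, the identities hold on $O$, and the positive operators above have positive leading coefficients throughout $O$.

*Step 2: from operators to functions.* Let $P=\sum_{i\le r}p_iD^i$, with $p_r$ nowhere zero. Suppose that a smooth function $\chi$ satisfies

$$|\chi'|\ge1,\qquad|\chi^{(i)}|\le c|\chi'|^i\quad(1\le i\le r),\qquad|p_i|\le c|p_r\chi'|\quad(i<r).$$

The chain rule then gives, uniformly as $N\to\infty$,

$$Pe^{N\chi}=p_r\,(N\chi')^r\,e^{N\chi}\,\big(1+O(1/N)\big).\tag{A.8}$$

We take $N$ to be a large integer exceeding the orders of all the operators involved.

In the primal case, fix $[a,b]\subset O$ and take $\chi=\log(t-s)$ on $(s,b]$, so that $\psi:=e^{N\chi}=(t-s)^N$. Formula (A.8) holds uniformly in $s\in[a,b)$. Put $y=Y\psi$ and $v=V\psi$. By (A.6) and (A.8),

$$y(s)=0,\qquad\dot y-Ay=Bv,\qquad v\ge0,\qquad\gamma_j\cdot y\le-c^{-1}(t-s)^N.$$

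The functions $Bv$ are bounded uniformly in $s$ and take values in $K(t)^\circ$. Multiplying $y$ by $c$ proves (II′).

In the dual case, let $P\mapsto P^*$ denote the formal adjoint. It fixes $\mathcal H$, sends $D$ to $-D$ and reverses products. Fix $b\in O$ and take

$$\chi=\log(b-t)+(t-t_0)^{-l},\qquad\psi=e^{N\chi}=(b-t)^N\exp\big(N(t-t_0)^{-l}\big).$$

By the growth bound in (S2), we can fix $l\geq 1$ so that (A.8) applies on $(t_0,b)$ to the adjoints of the positive operators in (A.7). If $P$ is such an operator, the leading term of $P^*$ is $p_r(-D)^r$, with $p_r>0$. Since $\chi'<0$, we have $P^*\psi>0$ on $(t_0,b)$ for large $N$.

Define $q_i=Q_i^*\psi$ and $\nu_j=\Pi_j^*\psi$. Taking adjoints in (A.7) and applying them to $\psi$ gives

$$\dot q=-A^Tq+\Gamma\nu,\qquad\nu\ge0,\qquad B^Tq\le0,$$

with $|\nu|>0$ on $(t_0,b)$. Since $\psi$ vanishes to order $N$ at $b$, we also have $q(b)=0$. This proves (I′). ∎
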